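# A Lower Bound for Monotone Approximation of Steiner Trees

Claude

*Autonomous unpublished manuscript*

**Summary.** Kou, Markowsky and Berman approximate the minimal Steiner tree within a factor $2(1-1/l)$, where $l$ is the number of its leaves. The estimate behind their guarantee can be computed by a straight-line program of polynomial size using only min, max and $+$. We show how far the guarantee can be improved by such programs, even when arbitrary nondecreasing binary operations are allowed. On a complete graph with $l$ terminals, $l^2$ other vertices and distances 1 and 2, every such program of size $W$ has worst case ratio at least $2-O(l^{-1/3}\log^{2/3}l\,\log W)$. Any constant ratio below 2 therefore requires size $2^{|V|^{1/6-o(1)}}$. The bound uses no complexity assumption. For distances 1 and 2 the exponent $1/3$ is sharp: a program of polynomial size attains $2-\Omega(l^{-1/3})$. For arbitrary distances the same program attains $2-\Omega(l^{-1/2})$.

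## Introduction

Let $G=(V,E,d)$ be a connected undirected graph with nonnegative edge distances, and let $S=\{s_1,\dots,s_k\}\subseteq V$, $k\ge2$, be a set of *terminals* (called Steiner points in [1]). We write $D_{\rm MIN}$ for the total distance of a minimal Steiner tree for $S$, and $l$ for its number of leaves. Let $\delta$ denote shortest path distance in $G$. Let $G_1$ be the complete graph on $S$ with distances $\delta$, and let $D_1$ be the total distance of a minimal spanning tree of $G_1$. Logarithms are to base 2.

A *monotone program* of *size* $W$ is a sequence of $W$ lines. Each line is an input $d(e)$, a real constant, or a value $\varphi(a,b)$, where $a,b$ are earlier lines and $\varphi:\mathbb R^2\to\mathbb R$ is nondecreasing in both arguments. The function $\varphi$ may differ from line to line. The program may depend on $V$, $E$ and $S$, but not on $d$. These are the monotone real circuits of Pudlák [2]. A program has *ratio* $\rho$ on a class of distance functions if, throughout the class, its last line lies between $D_{\rm MIN}$ and $\rho D_{\rm MIN}$.

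Kou, Markowsky and Berman [1] analyze their Algorithm H by proving
$$D_{\rm MIN}\le D_1\le 2\left(1-\frac1l\right)D_{\rm MIN}.$$
Shortest path distances can be computed with min and $+$ [3], and the total distance of a minimal spanning tree with min, max and $+$ [4]. Hence a monotone program of size $O(|V|^3)$ attains this guarantee. The exact recurrence of Dreyfus and Wagner [5] is also a monotone program, of size exponential in $k$. The example in [1] shows that the analysis of Algorithm H is tight. We ask whether some other small monotone program can do better.

Our main result, Theorem 3, is that the constant 2 cannot be lowered, and that with polynomial size the term $1/l$ can be raised to at most $O(l^{-1/3}\log^{5/3}l)$. Theorem 1 shows that this is sharp, up to the logarithmic factor, for complete graphs with distances 1 and 2. The tight example of [1] belongs to this class. For arbitrary distances, Theorem 2 gives the exponent $1/2$, and we do not close the gap between $1/3$ and $1/2$ in that case.

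Monotonicity is essential for the lower bound. Unrestricted polynomial time algorithms attain the ratios $11/6$ [6] and $\ln4+\varepsilon$ [7], and recent work goes below $\ln 4$ [8]. Theorem 3 shows that no such guarantee can be obtained from a polynomial size recurrence in min, max and $+$.

Jukna and Seiwert [9] proved lower bounds for approximation by $(\min,+)$ and $(\max,+)$ programs. These are weaker models, and allowing min and max together can save exponentially many operations [4]. Monotone lower bounds for approximating group and directed Steiner trees appear in [10]. We know of no earlier such bound for the ordinary undirected problem.

The closest work in technique is that of Cavalar, Göös, Riazanov, Sofronova and Sokolov [11] on perfect matching, strengthened by Rao [12]. The obvious reduction from matching joins two terminals to a root at distance 3 instead of 4, so it cannot give a ratio above $4/3$. We follow [11] in combining Razborov's approximation method [13] with robust sunflowers [14] on sets of vertices, and we follow [2] in the treatment of real values. What we add is a pair of Steiner tree distributions and a sunflower lemma for the stars, of unbounded degree, that occur in them.

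## Heuristic Algorithm

We first describe the program against which the lower bound will be measured. Like Zelikovsky's algorithm [6], it improves the spanning tree by components with three terminals. Since it cannot subtract, it cannot rank these components by their savings. Instead it divides the terminals into classes in advance and allows one component to each class.

Call $s_i$ *earlier* than $s_j$ if $i<j$. Identify $2,\dots,k$ with distinct elements of the smallest field of characteristic 2 that has at least $12k$ elements. Let $\Psi$ consist of the maps on $\{2,\dots,k\}$ obtained by evaluating a polynomial of degree at most 3 and keeping a fixed number of bits of the result. There are $O(k^4\log k)$ such maps. For each power of two $q\le12k$, a random polynomial gives a map into $q$ values that is uniform and independent on any four arguments.

**Algorithm P**

INPUT: the distances of $G$, with $V$, $E$ and $S$ fixed

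OUTPUT: an estimate $D_P$ of $D_{\rm MIN}$

*Step 1.* Compute all the distances $\delta(u,v)$.

*Step 2.* For $2\le i\le k$, compute the least $\beta_i$ such that $s_i$ reaches an earlier terminal along edges of $G_1$ of distance at most $\beta_i$.

*Step 3.* For $2\le i<j\le k$, compute
$$\tau_{ij}=\min_{h<i,\ v\in V}\big(\delta(v,s_h)+\delta(v,s_i)+\delta(v,s_j)\big).$$

*Step 4.* For each $\psi\in\Psi$, divide $\{2,\dots,k\}$ into classes by the value of $\psi$. The price of a class $A$ is the least of the numbers
$$\sum_{h\in A}\beta_h\qquad\text{and}\qquad \tau_{ij}+\sum_{h\in A\setminus\{i,j\}}\beta_h\quad(i,j\in A,\ i<j).$$

*Step 5.* Output the minimum, over $\psi$, of the sum of the prices of its classes.

Step 1 is Floyd's recurrence [3]. Step 2 uses the same recurrence on $G_1$ with max in place of $+$, as in [4]. The other steps use only min and $+$. Thus Algorithm P is a monotone program of size $O(|V|^3+k^3|V|+k^7\log k)$.

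## Example

Take five terminals at mutual distance 2 and one further vertex at distance 1 from each of them. Every $\beta_i$ is 2 and every $\tau_{ij}$ is 3. The classes $\{2,3\}$ and $\{4,5\}$ give $D_P=6$, whereas $D_1=8$ and $D_{\rm MIN}=5$.

The difficult instances below consist of roughly $k^{2/3}$ such stars, whose centers are hidden among many other vertices.

## Worst Case Performance of Algorithm P

In this section we put $D=D_{\rm MIN}$ and $\Delta=2D-D_1\ge0$. The *gain* of a pair $i<j$ is $\beta_i+\beta_j-\tau_{ij}$. Gains are used only in the analysis.

**Lemma 1.** *We have $\sum_i\beta_i=D_1$ and $D\le D_P\le D_1$.*

*Proof.* The total distance of a minimal spanning tree is $\int_0^\infty(C(r)-1)\,dr$, where $C(r)$ counts the components formed by the edges of distance at most $r$. In $G_1$, a terminal $s_i\ne s_1$ is the earliest of its component exactly when $\beta_i>r$. Hence $\sum\beta_i=D_1$, and so $D_P\le D_1$.

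Consider the disjoint pairs that attain $D_P$. For each pair $i,j$, take $h,v$ attaining $\tau_{ij}$, and give the edges $\{s_h,s_i\}$ and $\{s_h,s_j\}$ of $G_1$ distance zero. A paired terminal is now never the earliest of its component. The new minimal spanning tree therefore has total distance at most the sum of the unpaired $\beta_i$. Expand its unmodified edges into shortest paths, and add for each pair the three shortest paths from $v$. This connects $S$ with total distance at most $D_P$. □

**Lemma 2.** *Take disjoint subsets of $\{2,\dots,k\}$, and let $\Gamma$ consist of all pairs lying within one of them. Suppose $\Gamma$ has $N\ge1$ pairs, all of nonnegative gain, with total gain $g$. Then $D_P\le D_1-g/(24\sqrt N)$.*

*Proof.* Choose a power of two $q$ with $6\sqrt N\le q<12\sqrt N$, and a random $\psi$ into $q$ values. A given pair of $\Gamma$ lies within a class with probability $1/q$. It meets at most $2\sqrt{2N}$ other pairs. Given that it lies within a class, that class contains another pair of $\Gamma$ with probability at most
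$$\frac{2\sqrt{2N}}q+\frac N{q^2}\le\frac{\sqrt2}3+\frac1{36}<\frac12 .$$
The pairs that are alone in their class thus have expected total gain at least $g/(2q)$, and Step 4 can use them all. □

**Theorem 1.** *If $G$ is complete and all distances are 1 or 2, then $D_P/D_{\rm MIN}\le2-1/(20\,l^{1/3})$.*

*Proof.* Put $\kappa=k-1$, so that $D\le2\kappa$. If $\Delta>\kappa/10$, then $D_P\le D_1\le(2-1/20)D$. Assume therefore that $\Delta\le\kappa/10$.

Root the minimal Steiner tree $T$ at $s_1$. Let it have $p$ nonterminals and $a$ edges of distance 2, and let $b$ of the $\beta_i$ equal 1. Then $D=\kappa+p+a$ and $D_1=2\kappa-b$, so $\Delta=2p+2a+b$. The edges of distance 1 in $G_1$ form $k-b$ components, so at most $b$ of them lie in $T$. Thus at most $a+b$ edges of $T$ have distance 2 or join two terminals. At most $p+a+b$ terminals have a child, whence $l\ge\kappa-\Delta\ge0.9\kappa$.

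At least $\kappa-a-2b$ terminals $s_i$ have $\beta_i=2$ and a nonterminal parent at distance 1. Group them by parent, and discard the earliest of each group. There remain $z\ge\kappa-2\Delta\ge0.8\kappa$ terminals in at most $p\le\Delta/2\le\kappa/20$ groups. Every pair within a group has gain at least $4-3=1$, using the discarded terminal as $s_h$. By convexity, the number of these pairs is at least $z(z-p)/(2p)\ge\kappa^2/(4\Delta)$. Lemma 2 and the inequality of the arithmetic and geometric means give
$$2D-D_P\ge\Delta+\frac{\kappa}{48\sqrt\Delta}\ge3\left(\frac\kappa{96}\right)^{2/3}\ge\frac{\kappa^{2/3}}8\ge\frac D{16\kappa^{1/3}}\ge\frac D{20\,l^{1/3}}.\qquad\square$$

For arbitrary distances we extend the loop argument of [1]. We may assume that $D>0$ and that all leaves of the minimal Steiner tree $T$ are terminals, since pruning does not increase $l$. Write $d_T$ for distance in $T$.

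A depth first loop starting at a leaf uses every edge of $T$ twice and consists of $l$ simple paths between leaves. List the terminals as $w_1,\dots,w_k$ in order of first appearance. Both $w_1$ and $w_k$ are leaves. Call the numbers $d_T(w_a,w_{a+1})$ the *gaps*. They are the lengths of consecutive portions of the loop, and their sum lies between $D_1$ and $2D$. Deleting any one of these portions from the loop leaves a walk through all terminals, so every gap is at most $\Delta$.

For terminals $x\neq y$, let $\mu(x,y)$ be the largest gap in the interval of the list between them. Call $d_T(x,y)-\mu(x,y)$ the *excess* of the pair.

**Lemma 3.** *A family of pairs whose intervals share no gap has total excess at most $3\Delta$.*

*Proof.* The tree paths of the pairs use each edge at most twice. Root $T$ and take the paths in order of increasing depth of their highest vertices. An earlier path that shares an edge with the current path contains one of its at most two top edges. So the paths can be colored with three colors such that paths of one color are edge disjoint.

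Fix a color. From the doubled tree remove one copy of each of its paths, and add a temporary edge $\{x,y\}$ for each of its pairs. The result is connected and all degrees are even. Shortcutting an Euler circuit gives a connected graph on $S$, made of the temporary edges and of edges of $G_1$ with total distance at most $2D-\sum d_T(x,y)$.

Remove the temporary edges one at a time. If removing $\{x,y\}$ disconnects the graph, some edge $\{w_a,w_{a+1}\}$ between $x$ and $y$ reconnects it, at distance at most $\mu(x,y)$. Hence $D_1\le2D-\sum(d_T(x,y)-\mu(x,y))$, so each color has total excess at most $\Delta$. □

**Theorem 2.** *There is an absolute constant $c>0$ such that $D_P\le(2-c/\sqrt l)\,D_{\rm MIN}$ for all nonnegative distances.*

*Proof.* We shall find at most $5l$ disjoint pairs with total gain at least
$$D/512-O(\Delta\log l).\tag{1}$$
This suffices. If the error term exceeds $D/1024$, then $\Delta=\Omega(D/\log l)$, and we use $D_P\le2D-\Delta$. Otherwise we discard the pairs of negative gain and apply Lemma 2.

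*Levels.* For a terminal $x\ne s_1$, let $\beta'_x$ be the minimum of $\mu(x,y)$ over earlier terminals $y$. Then $\beta'_x\ge\beta_x$. Counting components as in Lemma 1 shows that the numbers $\beta'_x$ are the gaps in some order. In particular $\sum(\beta'_x-\beta_x)\le\Delta$.

Put $\lambda=8/7$. If $\lambda^{j-1}<\beta'_x\le\lambda^j$, say that $x$ has *level* $j$ and *weight* $\lambda^j$. Call $x$ *heavy* if its weight exceeds $D/(2l)$. There are at most $5l$ heavy terminals, on $O(\log l)$ levels.

Between consecutive leaves of the list, $d_T$ equals the sum of the gaps. Applying Lemma 3 to these pairs of leaves, we see that after at most $l$ gaps are removed, the rest sum to at most $3\Delta$. The heavy terminals therefore have total weight at least $D_1-D/2-3\Delta\ge D/2-3\Delta$.

A *$j$-run* is a maximal interval of the list whose gaps are at most $\lambda^j$. Its *leader* is its earliest terminal, and its *members* are the leaders of the $(j-1)$-runs within it. The terminals of level $j$ are exactly the members of $j$-runs other than their leaders. By *the run of* such a terminal we mean its $j$-run. Call the terminal *wide* if this run has at least three members. Otherwise call it *narrow*, and a *child* of the run's leader.

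The children of a terminal $x$ have distinct levels, lower than the level of $x$ when $x\ne s_1$. Their total weight is at most 8 times the largest of their weights.

*Triples.* We select triples of terminals. The *pair* of a triple consists of its two later terminals $x,y$. Its *nominal gain* is $\beta'_x+\beta'_y$ minus half the sum of $\mu$ over its three sides.

(i) In each $j$-run on a heavy level with $q\ge3$ members, select $\lfloor q/3\rfloor\ge(q-1)/4$ disjoint triples of consecutive members. Each has nominal gain at least $2\lambda^{j-1}-\frac32\lambda^j=\lambda^j/4$.

(ii) For each narrow $x$ with a heavy child, let $y$ be its child of highest level and let $z$ be the leader of the run of $x$. Select $\{z,x,y\}$. A $j$-run with two members has just one gap exceeding $\lambda^{j-1}$. Hence $\mu(x,y)=\beta'_y$ and $\mu(x,z)=\mu(y,z)=\beta'_x$, and the nominal gain is $\beta'_y/2$.

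Let $A$ be the total weight of the heavy wide terminals, and $B$ that of the terminals $y$ chosen in (ii). The children of wide terminals contribute at most $7A$ to the heavy weight. Those of narrow terminals contribute at most $8B$, and those of $s_1$ at most $8\lambda\Delta\le10\Delta$. Thus
$$D/2-3\Delta\le8A+8B+10\Delta.$$
The total nominal gain is at least $(A+B)/16\ge(D-26\Delta)/256$. The pairs of the selected triples form vertex disjoint paths. We can therefore keep a set of triples with disjoint pairs and at least half of this nominal gain.

*True gains.* The subtree of $T$ spanning three terminals has length half the sum of their three distances in $T$, and this length bounds the corresponding $\tau$. So the total true gain falls short of the total nominal gain by at most $\Delta$ plus half the total excess of the sides.

Assign the sides in (i) to their run. In (ii), assign $\{x,y\}$ to the run of $y$, and the other two sides to the run of $x$. A run with two members receives at most three sides. On each level, the sides thus split into three families to which Lemma 3 applies. The total excess is at most $9\Delta$ per level, which proves (1). □

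## Worst Case Performance of Any Monotone Program

We now prove the lower bound. This section is independent of the preceding one.

**Theorem 3.** *Let $G$ be the complete graph on $k\ge2$ terminals and $k^2$ other vertices. If a monotone program of size $W$ has ratio $\rho$ on the distance functions with values 1 and 2, then*
$$\rho\ \ge\ 2-1500\,(2+\log W)\,\frac{(\log k)^{2/3}}{k^{1/3}}.$$

Put $U=V\setminus S$ and $n=k^2+k$. Let $t$ be the least even integer $t\ge2$ with $2^t\ge W$, and set
$$K=576\,kt\log n,\qquad m=\left\lceil175\,t\,(k\log n)^{2/3}\right\rceil .$$
Then $m\ge t$ and $m^3\ge16tK^2$. Since $t\le2+\log W$ and $n\le k^3$, it suffices to prove $\rho\ge2-4m/k$. We may assume $m\le k$.

We use two kinds of random instance. In both, two terminals are at distance 2 and two vertices of $U$ are at distance 1. The distance between $s\in S$ and $u\in U$ is 2 unless stated otherwise.

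For a *cheap instance*, choose a uniformly random set $Q$ of $m$ vertices of $U$. Each terminal $s$ independently chooses a uniform center $c(s)\in Q$, and lies at distance 1 from it. We also put $c(u)=u$ for all $u\in U$. Joining the centers by a tree gives
$$D_{\rm MIN}\le k+m-1.\tag2$$

For a *costly instance*, give every vertex $v$ an independent uniform label $\xi(v)\in\{1,\dots,k\}$. A terminal is *free* if its label is at most $m$. A vertex $u\in U$ is *owned* by the terminal $s_{\xi(u)}$. The distance between $s$ and $u$ is 1 if $s$ is free or owns $u$.

Root any Steiner tree of a costly instance at $s_1$, and let every other vertex pay for the edge to its parent. A terminal other than $s_1$ that is not free either pays 2, or pays 1 and owns its parent, which also pays at least 1. Each vertex of $U$ has only one owner. So the total is at least $2(k-1)$ minus the number of free terminals. By Markov's inequality, with probability at least $1/2$,
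$$D_{\rm MIN}\ge2(k-1)-2m.\tag3$$

We shall show that the program's output on some cheap instance is at least its output on some costly instance satisfying (3).

A *pattern* $\pi$ is a collection of disjoint nonempty subsets of $V$, called *blocks*, each containing at most one vertex of $U$. Their union is the *support* of $\pi$, and its cardinality is the *size* $|\pi|$. A *restriction* of $\pi$ is the partition that $\pi$ induces on a subset of its support. Deleting the one-element blocks of $\pi$ gives the pattern $\pi^\circ$, and $\pi$ is *reduced* if $\pi=\pi^\circ$.

A pattern *holds* in a cheap instance if $c$ is constant on each block. It *holds* in a costly instance if each block has at most one terminal that is not free, and such a terminal owns the block's vertex of $U$, if there is one. In both kinds of instance:

- $\pi$ holds exactly when $\pi^\circ$ holds, and the empty pattern always holds;
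- if $\pi$ holds and each block of $\sigma$ lies within a block of $\pi$, then $\sigma$ holds;
- for $s\in S$ and $u\in U$, the pattern with the single block $\{s,u\}$ holds exactly when $d(\{s,u\})=1$.

If $\pi$ contains $a$ terminals and has $|\pi|-r$ blocks, define
$$\operatorname{wt}(\pi)=m^aK^{-|\pi|}t^{-r}.$$
The weight of a set of patterns is the sum of their weights.

**Lemma 4.** *A reduced pattern $\pi$ holds in a random cheap instance with probability at most $4^{-|\pi|}\operatorname{wt}(\pi)$.*

*Proof.* Let $b=|\pi|-a$. The $b$ vertices of $U$ in the support must all lie in $Q$, which has probability at most $(m/k^2)^b$. Given such a $Q$, the pattern holds with probability $m^{-r}$. Since $\pi$ is reduced, $r\ge|\pi|/2$. The probability divided by the weight is therefore at most
$$\left(\frac{m^2}{k^2}\right)^b\left(\frac tm\right)^r\left(\frac Km\right)^{|\pi|}\le\left(\frac{tK^2}{m^3}\right)^{|\pi|/2}\le4^{-|\pi|}.\qquad\square$$

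For costly instances we use Bell's form [15, Theorem 3] of the theorem of Park and Pham [16]. A family $\mathcal H$ of subsets of a finite set $Y$ is *$q$-small* if there is a family $\mathcal R$ with $\sum_{R\in\mathcal R}q^{|R|}\le1/2$ such that every member of $\mathcal H$ contains a member of $\mathcal R$. The theorem is as follows.

> Let $0<q,\varepsilon<1$. Suppose that $\mathcal H$ is not $q$-small and that its members have at most $t$ elements. If the elements of $Y$ are selected independently with probability $p\ge48q\log(t/\varepsilon)$, then the selected set contains a member of $\mathcal H$ with probability at least $1-\varepsilon$.

For a set $\mathcal A$ of patterns, let $\mathcal A_\sigma$ consist of those members that have $\sigma$ as a restriction.

**Lemma 5.** *Let $\mathcal A$ be a set of patterns of size $j$, where $1\le j\le t$, with $\operatorname{wt}(\mathcal A)>1$. There is a pattern $\sigma$ with $|\sigma|<j$ and $\mathcal A_\sigma\ne\emptyset$ such that, in a random costly instance,*
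$$\Pr[\sigma\text{ holds and no member of }\mathcal A_\sigma\text{ holds}]\le n^{-5t}.$$

*Proof.* Choose $\sigma$ of largest size subject to $\operatorname{wt}(\mathcal A_\sigma)>\operatorname{wt}(\sigma)$. The empty pattern satisfies this inequality, and no pattern of size at least $j$ does. Let $X$ be the set of vertices outside the support of $\sigma$. Draw $\pi\in\mathcal A_\sigma$ with probability proportional to its weight. We claim that if $B\subseteq X$ contains $a$ terminals, then
$$\Pr[B\text{ lies in the support of }\pi]\le m^a(2/K)^{|B|}.\tag4$$

We may assume $1\le|B|\le t-|\sigma|$. By the choice of $\sigma$, the probability is at most the sum of $\operatorname{wt}(\sigma')/\operatorname{wt}(\sigma)$ over the patterns $\sigma'$ that extend $\sigma$ by exactly the vertices of $B$. Insert these vertices one at a time. Each either opens a new block, or joins one of at most $t$ blocks and contributes an additional factor $1/t$. The sum is thus at most $m^aK^{-|B|}(1+t\cdot\frac1t)^{|B|}$, which proves (4).

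Whether $\sigma$ holds depends only on the labels in its support. Fix any such labels for which it holds. From the random pattern $\pi$, construct a labeling $\eta$ of those vertices of its support that lie in $X$:

- Each terminal receives an independent uniform label in $\{1,\dots,m\}$.
- A vertex $u\in U$ receives the label $i$ if its block contains a terminal $s_i$ that lies in the support of $\sigma$ and is not free. There is at most one such terminal, because $\sigma$ holds. If there is none, $u$ receives the label 1.

If $\xi$ agrees with $\eta$, then $\pi$ holds, since all its terminals in $X$ are free and all required ownerships are present.

Regard $\eta$ as a subset of $Y=X\times\{1,\dots,k\}$, and let $\mathcal H$ be the family of its possible values. Put $q=2/K$. By (4) and the random choice of the terminals' labels, $\Pr[R\subseteq\eta]\le q^{|R|}$ for every $R\subseteq Y$. If every member of $\mathcal H$ contains a member of $\mathcal R$, it follows that $\sum_{R\in\mathcal R}q^{|R|}\ge1$. So $\mathcal H$ is not $q$-small. For $\varepsilon=n^{-5t}$ we have
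$$48q\log(t/\varepsilon)\le\frac{576\,t\log n}K=\frac1k .$$
Hence, if each vertex of $X$ receives each label independently with probability $1/k$, some member of $\mathcal H$ is present with probability at least $1-n^{-5t}$.

It remains to give each vertex exactly one uniform label. Make this change one vertex at a time, conditioning on the labels of all other vertices. A member of $\mathcal H$ prescribes at most one label to the vertex. So either success is already certain, or it occurs exactly when the vertex receives a label from a certain set $L$. In the second case the change replaces the probability $1-(1-1/k)^{|L|}$ by $|L|/k$, which is no smaller. □

We now approximate the lines of the program. Let $\mathcal P$ be the set of reduced patterns of size at most $t$, including the empty one. Each is determined by a forest spanning its blocks, and hence by a list of $t$ ordered pairs of vertices, padded with loops. So $|\mathcal P|\le n^{2t}$.

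A *table* is a function $F:\mathcal P\to\mathbb R$. Its value on an instance $I$ of either kind is
$$F[I]=\min\{F(\pi):\pi\in\mathcal P\text{ holds in }I\}.$$
A pattern $\pi\in\mathcal P$ is *essential* for $F$ if $F(\pi)<F(\sigma^\circ)$ for every restriction $\sigma\ne\pi$ of $\pi$. A minimizer of least size in the definition of $F[I]$ is always essential. The table is *closed* if, for each $1\le j\le t$, its essential patterns of size $j$ have total weight at most 1.

**Lemma 6.** *For every table $F$ there is a closed table $F^*\le F$ such that $F^*[J]=F[J]$ with probability at least $1-n^{-t}$ for a random costly instance $J$.*

*Proof.* If the current table is not closed, apply Lemma 5 to its set $\mathcal A$ of essential patterns of an offending size. Replace the entry at $\sigma^\circ$ by the largest entry at a member of $\mathcal A_\sigma$. This is a strict decrease, because those members are essential. The value on $J$ can change only if $\sigma$ holds and no member of $\mathcal A_\sigma$ does, which has probability at most $n^{-5t}$.

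Every entry always equals one of the at most $|\mathcal P|$ original entries. The process therefore stops within $|\mathcal P|^2\le n^{4t}$ steps, and the union bound gives the lemma. □

*Proof of Theorem 3.* Let $f_i(I)$ be the value of line $i$ on the instance $I$. We construct a table $H_i$ for each line in turn, and put $F_i=H_i^*$.

If the line is a constant, or a distance within $S$ or within $U$, let $H_i$ be the corresponding constant. If it is the distance between $s\in S$ and $u\in U$, let $H_i$ be 1 at the pattern with the single block $\{s,u\}$, and 2 elsewhere. In these cases $H_i[I]=f_i(I)$ on all instances of both kinds. If $f_i=\varphi(f_a,f_b)$, put
$$H_i(\pi)=\min\varphi\big(F_a(\sigma),F_b(\sigma')\big),$$
where $\sigma,\sigma'$ range over the members of $\mathcal P$ each of whose blocks lies within a block of $\pi$.

Since $Wn^{-t}\le(2/n)^t<1/2$, Lemma 6 gives a costly instance $J$ that satisfies (3) and has $F_i[J]=H_i[J]$ for all $i$. If $\pi$ holds in $J$, then so do all the patterns $\sigma,\sigma'$ in the definition of $H_i(\pi)$. Hence $H_i[J]\ge\varphi(F_a[J],F_b[J])$, and by induction
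$$F_i[J]\ge f_i(J)\quad\text{for all }i.\tag5$$

Now consider a random cheap instance. By Lemma 4, the probability that some essential pattern of size $j\geq1$ of a given closed table holds is at most $4^{-j}$. Moreover,
$$W\sum_{j>t/2}4^{-j}+\sum_{j\ge1}4^{-j}\le\frac13+\frac13<1.$$
So there is a cheap instance $I$ in which no essential pattern of size greater than $t/2$ of any $F_i$ holds, and no nonempty essential pattern of the last table $F_W$ holds. We claim that
$$F_i[I]\le f_i(I)\quad\text{for all }i.\tag6$$

For inputs and constants this follows from $F_i\le H_i$. Suppose $f_i=\varphi(f_a,f_b)$, and choose essential patterns $\sigma,\sigma'$ attaining $F_a[I]$ and $F_b[I]$. Each has size at most $t/2$. Partition the union of their supports according to the value of $c$. The result $\pi$ is a reduced pattern of size at most $t$ that holds in $I$, and every block of $\sigma$ or $\sigma'$ lies within a block of $\pi$. Therefore
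$$F_i[I]\le H_i(\pi)\le\varphi(F_a[I],F_b[I]),$$
and (6) follows by induction.

By the choice of $I$, the value $F_W[I]$ is attained at the empty pattern, which also holds in $J$. Combining (2), (6), (5) and (3), we obtain
$$\rho\,(k+m-1)\ge f_W(I)\ge F_W[I]=F_W(\emptyset)\ge F_W[J]\ge f_W(J)\ge2(k-1)-2m .$$
Hence $\rho\ge2-4m/(k+m-1)\ge2-4m/k$. □

Finally we express the bound in terms of the number of leaves.

**Corollary.** *Suppose that a monotone program is given for each complete graph and set of terminals. Suppose that, for every $l$, these programs have ratio $\rho(l)$ on the instances with distances 1 and 2 whose minimal Steiner trees have at most $l$ leaves.*

*(i) If the sizes are bounded by a polynomial in $|V|$, then $\rho(l)\ge2-O(l^{-1/3}\log^{5/3}l)$. Algorithm P has polynomial size and attains $\rho(l)\le2-l^{-1/3}/20$.*

*(ii) If $\rho(l)\le2-\varepsilon$ for a fixed $\varepsilon>0$ and all $l$, then on the graphs of Theorem 3 the sizes are at least $2^{\Omega(|V|^{1/6}/\log^{2/3}|V|)}$.*

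*Proof.* With positive distances, every leaf of a minimal Steiner tree is a terminal. Apply Theorem 3 with $k=l$ and $|V|=l^2+l$. The statement about Algorithm P is Theorem 1. □

## References

1. Kou, L., Markowsky, G., Berman, L.: A fast algorithm for Steiner trees. Acta Informatica **15**, 141–145 (1981)
2. Pudlák, P.: Lower bounds for resolution and cutting plane proofs and monotone computations. J. Symbolic Logic **62**, 981–998 (1997)
3. Floyd, R.W.: Algorithm 97: shortest path. CACM **5**, 345 (1962)
4. Jukna, S., Seiwert, H.: Sorting can exponentially speed up pure dynamic programming. Information Processing Lett. (2020); arXiv:2012.12838
5. Dreyfus, S.E., Wagner, R.A.: The Steiner problem in graphs. Networks **1**, 195–207 (1971)
6. Zelikovsky, A.Z.: An 11/6-approximation algorithm for the network Steiner problem. Algorithmica **9**, 463–470 (1993)
7. Byrka, J., Grandoni, F., Rothvoß, T., Sanità, L.: Steiner tree approximation via iterative randomized rounding. J. ACM **60**, Article 6 (2013)
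8. From Steiner forest to Steiner tree: breaking the ln 4 barrier. Preprint, arXiv:2612.21415 (2026)
9. Jukna, S., Seiwert, H.: Approximation limitations of pure dynamic programming. SIAM J. Comput. **49** (2020); arXiv:2012.12831
10. Tight approximation bounds for group Steiner tree and directed Steiner tree. Preprint, arXiv:2612.22610 (2026)
11. Cavalar, B., Göös, M., Riazanov, A., Sofronova, A., Sokolov, D.: Monotone circuit complexity of matching. arXiv:2507.16105 (2025)
12. Rao, A.: Monotone circuit lower bounds from spread matchings. ECCC Report TR26-129 (2026)
13. Razborov, A.A.: Lower bounds on the monotone complexity of some Boolean functions. Dokl. Akad. Nauk SSSR **281**, 798–801 (1985)
14. Alweiss, R., Lovett, S., Wu, K., Zhang, J.: Improved bounds for the sunflower lemma. Ann. of Math. **194**, 795–815 (2021)
15. Bell, T.: The Park–Pham theorem with optimal convergence rate. Electron. J. Combin. **30** (2023); arXiv:2210.03691
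16. Park, J., Pham, H.T.: A proof of the Kahn–Kalai conjecture. J. Amer. Math. Soc. **37**, 235–243 (2024)
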